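# Universal Deterministic Compensation of Convexification Error Is Possible Exactly in Dimension at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local controller advertises the convex hull of its compact feasible set in $\mathbb R^d$, receives a request in that hull, and must implement a feasible point. The set changes from step to step within a collection that the controller does not know. We ask whether one deterministic controller can keep the accumulated error bounded for every collection for which this is possible at all. The answer is yes if and only if $d\le2$. In the plane, an explicit modification of error diffusion is within a factor 3 of the best worst-case bound attainable when the collection is known. For fixed $d\ge4$, the optimal factor after $n$ steps is $n^{1/2-1/(d-1)+o(1)}$. For $d=3$, it lies between constant multiples of $\sqrt{\log n}$ and $\log^2n$. The lower bounds use only finite feasible sets. Up to constants, the upper bounds extend to advertisements that are one step out of date, provided that the diameter of the operating region is added to the benchmark.

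## I. Introduction

We study the two-level control scheme of Bernstein, Bouman and Le Boudec [1]. A central controller, which can only optimize over convex sets, sends setpoints to local controllers whose feasible sets are non-convex and vary in time. Algorithm 1 shows the interaction as seen by one local controller.

> **Algorithm 1.** Set $e_0=0$. For $n=1,2,\dots$:
>
> 1. The local controller learns its feasible set $S_n$ and advertises its convex hull.
> 2. The central controller requests a point $x_n$ of that hull.
> 3. The local controller implements some $y_n\in S_n$.
> 4. The accumulated error becomes $e_n=e_{n-1}+x_n-y_n$.

**Example 1.** For a single-phase resource in an electrical grid, a setpoint consists of active and reactive power, so $d=2$. For an unbalanced three-phase resource, $d=3$ if only active power is controlled, and $d=6$ otherwise. The accumulated error measures the mismatch between requested and delivered energy.

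The usual choice in step 3 is *error diffusion*, which minimizes $\|e_n\|$. It requires no model of the collection $\mathbb S$ from which the sets are drawn. However, it can have arbitrarily large error on collections that a specially designed controller handles easily (Section V). In this paper, we determine when knowledge of $\mathbb S$ is needed, and how much is lost without it.

### A. Related Work

Error diffusion is bounded on the vertices of a polytope [2], and on uniformly bounded families of polytopes with finitely many face normals [3]. The paper [1] considers general feasible sets and prediction errors, and gives a method for computing minimal invariant sets; see also [4]. Quantitative bounds for related greedy rules on finite input sets were obtained recently in [5], [6]. These works analyze a fixed greedy rule, whereas we optimize over all controllers.

The closest precedent comes from balancing games [7], where $S_n=\{\pm v_n\}$ and $x_n=0$. Bárány [8] showed that keeping the error in a zonotope generated by the input vectors is optimal within a factor 2. The zonotope can be built as the vectors arrive, in any dimension. Our planar controller extends this idea to arbitrary compact sets. Our lower bound shows that no such extension exists for $d\ge3$.

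For the upper bound in higher dimensions, we convert a martingale inequality into a controller by Burkholder's method; see [9]. The inequality is a multidimensional relative of the Barlow–Yor bound on the supremum of local time [10]. Its proof borrows tangent sequences from online learning [11] and the broad–narrow induction on scales from Bourgain and Guth [12].

### B. Our Contribution

For deterministic controllers and compact feasible sets, we prove the following.

- For $d\le2$, one explicit controller is within a factor 3 of optimal on every collection.
- For $d\ge3$, every controller has unbounded error on some collection of finite sets whose optimal bound is at most 1.
- The optimal factor is polylogarithmic in $n$ for $d=3$. We find its exact exponent for every fixed $d\ge4$.

We also extend the upper bounds to the persistent predictor of [1], with an added diameter term.

## II. Notation

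We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $\operatorname{ch}$ for the convex hull. Sums and differences of sets are taken elementwise. For a non-empty compact set $K$, let
$$h_K(u)=\max_{y\in K}\langle y,u\rangle,\qquad \Delta_K(u,y)=h_K(u)-\langle y,u\rangle,\qquad \operatorname{rad}K=\max_{y\in K}\|y\|.$$
We call $\Delta_K(u,y)$ the *deficit* of $y$ at $u$. The family of non-empty compact convex subsets of $B$ is denoted by $\mathcal K$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $d$.

## III. Problem Definition

Feasible sets are non-empty and compact. A *controller* is a deterministic rule that selects $y_n\in S_n$ from $(S_1,x_1,\dots,S_n,x_n)$. A *play from* $\mathbb S$ is a run in which every $S_n$ belongs to $\mathbb S$. Following [1], we distinguish two cases:

1. *Perfect prediction*, where $x_n\in\operatorname{ch}S_n$. This is assumed unless stated otherwise.
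2. *Persistent prediction*, where $x_n\in\operatorname{ch}S_{n-1}$, with an initial set $S_0\in\mathbb S$.

Our benchmark is the best bound available to a designer who knows $\mathbb S$:
$$V(\mathbb S)=\inf_{\text{controllers}}\ \sup_{\text{plays from }\mathbb S}\ \sup_n\|e_n\|.$$
Along a play, put $V_n=V(\{S_1,\dots,S_n\})$, so that $V_n\le V(\mathbb S)$.

**Definition 1.** A controller is *universal* if its error is bounded along every play from every collection $\mathbb S$ with $V(\mathbb S)<\infty$.

## IV. Main Results

We state the results for the two predictors here and prove them in Section VII.

### A. Perfect Prediction

Let $d=2$; the case $d=1$ is covered by embedding the line in the plane. A *gap* of $S$ is an open segment that lies in $\partial\operatorname{ch}S$, is disjoint from $S$, and has both endpoints in $S$. For a line $\ell$ through the origin, let $g_n(\ell)$ be the largest length of a gap of $S_1,\dots,S_n$ parallel to $\ell$, or zero if there is none.

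Let $Z_n$ be the sum, over all $\ell$, of the centered segment in $\ell$ of length $g_n(\ell)$. The sum converges because each hull has finite perimeter. Consider the rule
$$y_n\in\arg\min_{y\in S_n}\operatorname{dist}(e_{n-1}+x_n-y,\ Z_n).\tag{1}$$
Error diffusion is the same rule with $\{0\}$ in place of $Z_n$.

**Theorem 1 (Universal Planar Controller).** *For $d\le2$, rule (1) satisfies $\|e_n\|\le3V_n$ in every play and for every $n$.*

**Theorem 2 (Lower Bound).** *Let $d\ge3$. There is $c_d>0$ such that the following statements hold for every controller.*

*(i) For every $n\ge2$, some play with finite feasible sets has $V_n>0$ and*
$$\|e_n\|\ge c_dV_n\cdot\begin{cases}\sqrt{\log n},&d=3,\\ n^{1/2-1/(d-1)},&d\ge4.\end{cases}$$

*(ii) There are a countable collection $\mathbb S$ of finite sets with $V(\mathbb S)\le1$ and a play from $\mathbb S$ in which $\sup_n\|e_n\|=\infty$.*

**Corollary 1.** *Under perfect prediction, a universal controller exists if and only if $d\le2$.*

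**Theorem 3 (Upper Bound).** *For each $d\ge3$, one controller satisfies $\|e_n\|\le\rho_d(n)V_n$ in every play and for all $n\ge2$, where*
$$\rho_3(n)=O(\log^2n),\qquad \rho_d(n)=n^{1/2-1/(d-1)+o(1)}\quad(d\ge4).$$

### B. Persistent Prediction

Let $V^{\rm p}(\mathbb S)$ be the benchmark under persistent prediction. Let $D$ be the diameter of the union of the sets in $\mathbb S$, and assume that it is finite.

**Theorem 4.** *For each $d$, one controller satisfies*
$$\|e_n\|\le\rho^{\rm p}_d(n)\,\big(V^{\rm p}(\mathbb S)+D\big)$$
*for all $n\ge2$ and all plays from all such collections. Here $\rho^{\rm p}_d(n)=19$ for $d\le2$, and $\rho_d^{\rm p}(n)$ has the orders given in Theorem 3 for $d\ge3$.*

## V. Application Examples

### A. A Discrete Resource

Consider the five-point sets discussed in [1]. Each consists of the corners $(\pm10,\pm10)$ and one point $(0,10-\varepsilon)$, where $0<\varepsilon\le1$. Let $\mathbb S$ contain all of them. Using only the corners gives $V(\mathbb S)\le10\sqrt2$, so rule (1) has error at most $30\sqrt2$.

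Now fix $\varepsilon$ and request $(0,10)$ repeatedly. Error diffusion selects the inner point as long as $(2n-1)\varepsilon^2<100$. Its error therefore reaches approximately $50/\varepsilon$.

### B. A Photovoltaic System

Consider the converter sets $\{(P,Q):P^2+Q^2\le s^2,\ 0\le P\le p\}$, with rating $s$ and varying available power $p$, under persistent prediction. The design in [1] uses triangles inside the rating disc. The controller of Theorem 4 can use the curved sets themselves.

Indeed, their curved boundaries have radius $s$ and normals in a half-circle, and their straight edges are vertical and of length at most $2s$. The sets $K_n$ of Section VII-C thus lie in $sB+\{0\}\times[-2s,2s]$. This gives $\|e_n\|\le9s+D\le11s$.

## VI. Discussion

The threshold has a geometric explanation. A gap in a planar boundary forces an edge of a known direction on the hull of every invariant set, so the controller can provide that edge immediately. A hole in a two-dimensional face can be bridged by an edge of any direction within the face. Which directions are economical depends on sets that have not yet appeared.

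The controller of Theorem 3 establishes what is achievable, but we do not claim that it runs in real time. We leave open the exact logarithmic order for $d=3$. We also leave open whether Theorem 2 holds under persistent prediction, or for the expected error of randomized controllers.

## VII. Proofs

### A. Preliminaries

We use three published results.

- **Prescribed cell volumes [13].** Let $w_1,\dots,w_N\in\mathbb R^m$ be distinct, and fix a cube. There are constants $c_i$ such that the $N$ parts of the cube on which the respective functions $\langle w_i,p\rangle+c_i$ are maximal have equal volumes.
- **Range of a planar walk [14].** Simple random walk on $\mathbb Z^2$ visits $O(n/\log n)$ sites in $n$ steps, in expectation.
- **Entropy of convex sets [15].** For $d\ge2$ and $\varepsilon\le1$, the family $\mathcal K$ has a Hausdorff $\varepsilon$-net of size $\exp O(\varepsilon^{-(d-1)/2})$.

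By Carathéodory's theorem, every point of $\operatorname{ch}Q$ has a representation with some weight at least $1/(d+1)$. This gives the standard identity
$$Q+d\operatorname{ch}Q=(d+1)\operatorname{ch}Q.\tag{2}$$

Call a non-empty compact set $Q$ *invariant* for $S$ if $Q+\operatorname{ch}S=Q+S$. Equivalently, an error in $Q$ can be kept in $Q$ whatever the request. For convex $Q$, this says that $Q+S$ is convex.

Adding any non-empty compact set to $Q$ preserves invariance. If $Q$ contains $0$ and is invariant for every set in $\mathbb S$, then $V(\mathbb S)\le\operatorname{rad}Q$.

**Lemma 1.** *If $V(\mathbb S)<r$, some $Q\subseteq rB$ is invariant for every set in $\mathbb S$. So is $(d+1)\operatorname{ch}Q$.*

*Proof.* Take a controller with bound $r$, and let $Q$ be the closure of its set of reachable errors. If $q$ is reachable and $x\in\operatorname{ch}S$, then $q+x\in Q+S$. This extends to all $q\in Q$ because $Q+S$ is closed. The second claim follows from (2). ∎

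**Lemma 2 (Averaging).** *Let $K=\sum_i\lambda_iK_i$ be a finite convex combination of convex sets that are invariant for $S$. Then $\kappa_dK$ is invariant for $S$, where $\kappa_d=d(d+5)/2$.*

*Proof.* Assume that all $\lambda_i>0$. We first show that some $K_i$ has a translate inside $(d+2)K$.

Translate all the sets into the direction space of $K$, and take a simplex $T\subseteq K$ of maximal volume there. Let $b_j$ be the linear parts of its barycentric coordinates. The least dilation of $T$ that contains a translate of a set $L$ is $-\sum_j\min_Lb_j$, which is linear in $L$. By maximality, barycentric coordinates on $K$ are at least $-1$. This dilation is therefore at most $d+2$ for $K$, and hence for some $K_i$.

We now use induction on $d$, the case $d=0$ being trivial. Put $S'=\kappa_{d-1}K+S$ and $C'=\operatorname{ch}S'$. Let $F(\cdot)$ denote the set of maximizers of a given non-zero linear functional. Each set $F(K_i)+F(S)=F(K_i+S)$ is convex. By induction, so is $F(S')=\kappa_{d-1}F(K)+F(S)$, which thus equals $F(C')$. Hence $\partial C'\subseteq S'$.

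Since $\kappa_d=\kappa_{d-1}+d+2$, it remains to show that a translate of $-(d+2)K$ that meets $C'$ also meets $S'$. This is clear if it meets $\partial C'$. Otherwise it lies in $C'$ and contains a set $p-K_i$. As $K_i+S'$ is convex, we have $p\in K_i+C'=K_i+S'$. Thus $p-K_i$ meets $S'$. ∎

### B. Proofs for the Case of Perfect Prediction

#### 1) The planar controller

*Proof of Theorem 1.* Let $\eta_n$ be the maximum of $\operatorname{dist}(x,S_t)$ over $t\le n$ and $x\in\operatorname{ch}S_t$. Considering the first step of a play shows that $\eta_n\le V_n$. The convex sets $K_n=Z_n+\eta_nB$ contain $0$ and increase with $n$.

We claim that $K_n$ is invariant for $S_n$. Suppose that $z-K_n$ meets $\operatorname{ch}S_n$; we must show that it meets $S_n$. If $z\in\operatorname{ch}S_n$, this follows from the definition of $\eta_n$. Otherwise $z-K_n$ contains a boundary point $p$ of the hull. Either $p\in S_n$, or $p$ lies in a gap parallel to some $\ell$. In the latter case, $z-K_n$ contains a closed segment through $p$ that is parallel to $\ell$ and has length $g_n(\ell)$. This segment contains an endpoint of the gap, which proves the claim.

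By induction, rule (1) keeps $e_n\in K_n$. It remains to bound $Z_n$.

Let $r>V_n$, and take $Q\subseteq rB$ from Lemma 1. A gap $(a,b)$ of $S_t$ lies on a supporting line, with outer normal $u$. Among the maximizers of $\langle\cdot,u\rangle$ on $Q$, let $q$ be the furthest in direction $b-a$. For $x\in(a,b)$, write $q+x=q'+y$ with $q'\in Q$ and $y\in S_t$.

Both $q'$ and $y$ must maximize $\langle\cdot,u\rangle$ on their respective sets. By the choice of $q$, the point $y$ lies at or beyond $b$. Hence $\|q-q'\|\ge\|b-x\|$. Letting $x\to a$, we see that $\operatorname{ch}Q$ has an edge parallel to the gap and at least as long.

Thus, whenever $g_n(\ell)>0$, the set $\operatorname{ch}Q$ has an edge parallel to $\ell$ of length at least $g_n(\ell)$. The projections of these edges onto any line have total length at most twice the width of $Q$ along that line, hence at most $4r$. It follows that $\operatorname{rad}Z_n\le2r$, and so $\operatorname{rad}K_n\le3V_n$. ∎

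#### 2) The lower bound

Fix $n$ and put $m=d-1$. For $w\in\mathbb R^m$, the map $\pi_w(p)=(p,-\langle p,w\rangle)$ parametrizes the hyperplane $(w,1)^\perp$. Define
$$C_w=\pi_w([-1,1]^m),\qquad S_w=\pi_w\big(\partial[-1,1]^m\cap n^{-1}\mathbb Z^m\big).$$
The set $S_w$ is finite and has hull $C_w$.

**Lemma 3.** *Let $w_1,\dots,w_N$ be distinct points of norm at most 1, with $N\le n$. Some convex set $K\ni0$ with $\operatorname{rad}K\lesssim N^{1/m}$ is invariant for every $S_{w_i}$.*

*Proof.* Apply [13] to the cube $R=[-N^{1/m},N^{1/m}]^m$. Put $\phi(p)=\max_i(\langle w_i,p\rangle+c_i)$, normalized so that $\phi(0)=0$. The set
$$K_0=\operatorname{ch}\{(p,-\phi(p)):p\in R\}$$
has radius $O(N^{1/m})$.

Cell $i$ has volume $2^m$, so it contains points $p,p'$ with $\|p-p'\|_\infty\ge2$. The face of $K_0$ with normal $(w_i,1)$ therefore contains a segment with difference vector $\pi_{w_i}(p-p')$.

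Both faces of $K_1=K_0-K_0$ with normals $\pm(w_i,1)$ contain translates of this segment. By convexity, so does every non-empty section of $K_1$ parallel to them. No translate of the segment fits in the relative interior of $C_{w_i}$. Hence a translate of $-K_1$ that meets $C_{w_i}$ also meets its relative boundary $T_i$. In other words, $K_1+C_{w_i}=K_1+T_i$.

Finally, $T_i+C_{w_i}/n=S_{w_i}+C_{w_i}/n$, as one checks on each facet of the cube. The set $K=K_1+n^{-1}\sum_iC_{w_i}$ has the required properties. ∎

*Proof of Theorem 2.* Let $W_t$ be simple random walk from $0$ on $r\mathbb Z^m$, where $r=1/(2\sqrt n)$, and put $u_t=(W_t,1)$. Let $N_0$ be four times the expected number of distinct points among $W_0,\dots,W_{n-1}$.

Let $\tau$ be the largest $t\le n$ such that $W_0,\dots,W_{t-1}$ have norm at most 1 and take at most $N_0$ values. The event $\{\tau\ge t\}$ is determined at time $t-1$. The inequalities of Kolmogorov and Markov give $\mathbb P(\tau=n)\ge1/2$.

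At step $t\le\tau$, present the set $S_{W_{t-1}}$. The controller would answer the request $0$ by some point $-\pi_{W_{t-1}}(p_t)$. Here $\|p_t\|_\infty=1$, and $p_t$ is determined by $W_0,\dots,W_{t-1}$.

If $\langle p_t,W_t-W_{t-1}\rangle>0$, request $0$. Otherwise request a maximizer of $\langle\cdot,u_t\rangle$ on $C_{W_{t-1}}$. In both cases,
$$\langle x_t-y_t,u_t\rangle\ge\max\{0,\langle p_t,W_t-W_{t-1}\rangle\}.$$
The right side has conditional mean at least $r/(2m)$, while $\langle e_{t-1},u_t-u_{t-1}\rangle$ has conditional mean zero. Summing gives
$$\mathbb E\langle e_\tau,u_\tau\rangle\ge\frac{r\,\mathbb E\tau}{2m}\ge\frac{\sqrt n}{8m}.$$

Since $\|u_\tau\|\le2$, some play has $\|e_\tau\|\ge\sqrt n/(16m)$. Extend it to length $n$ with the feasible set $\{0\}$. Lemma 3 gives a common invariant set of radius $O(N_0^{1/m})$, so $V_n\lesssim N_0^{1/m}$. Also $V_n>0$, because the first feasible set is not convex. Part (i) follows from $N_0\le4n$ and, for $m=2$, from $N_0\lesssim n/\log n$.

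For part (ii), note that the continuation of a controller after any finite history is again a controller. We may therefore concatenate scaled copies of the construction. In stage $j$, choose the horizon and scale so that the error changes by at least $j$, while the invariant set $K^{(j)}$ has radius at most $2^{-j}$. The error is unbounded. The set $\sum_jK^{(j)}\subseteq B$ contains $0$ and is invariant for every feasible set used. ∎

#### 3) Reduction of the upper bound to a martingale inequality

For a martingale $U_0,\dots,U_n$ on a finite rooted tree, with values in $B$, define
$$A(K)=\sum_{t=1}^n\big(\mathbb E[h_K(U_t)\mid\mathcal F_{t-1}]-h_K(U_{t-1})\big).$$
Each term lies in $[0,2]$. Let $\Gamma_d(n)$ be the supremum of $\mathbb E\max_{K\in\mathcal K}A(K)$ over all such martingales. It is non-decreasing in $n$.

**Proposition 1.** *We have $\Gamma_3(n)\lesssim\log^2n$ for $n\ge2$, and $\Gamma_d(n)\le n^{1/2-1/(d-1)+o(1)}$ for $d\ge4$.*

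We prove this in the next three subsections, after deriving Theorem 3 from it.

**Lemma 4.** *For each horizon $n$, some controller guarantees $\|e_t\|\le\kappa_d(\Gamma_d(n)+2)$ for $t\le n$, as long as some $K\in\mathcal K$ is invariant for $S_1,\dots,S_t$.*

*Proof.* Write $\Gamma=\Gamma_d(n)$, and fix a finite $1/n$-net $\mathcal N\subseteq\mathcal K$. For non-empty $E\subseteq\mathcal N$, define $\psi_{n+1}(E,u)=\Gamma\|u\|$ and
$$\psi_t(E,u)=\inf\Big\{\sum_i\psi_{t+1}(E^i,u^i)-\min_{K\in E}\Big[\sum_ih_K(u^i)-h_K(u)\Big]\Big\}.\tag{3}$$
The infimum is over finite decompositions $u=\sum_iu^i$ and non-empty subsets $E^i\subseteq E$. These functions are positively homogeneous in $u$. The trivial decomposition gives $\psi_t(E,u)\le\Gamma\|u\|$.

We claim that $\psi_t\ge0$. Expanding (3) gives a tree whose nodes $\nu$ carry vectors $u(\nu)$ and sets $E(\nu)$. Unless all vectors vanish, normalize the sum of the leaf norms to 1, and use these norms as probabilities. Discard nodes of probability zero. Then $u(\nu)/\mathbb P(\nu)$ is a martingale in $B$.

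The bracket in (3) at $\nu$ is $\mathbb P(\nu)$ times the corresponding term of $A(K)$. A member of a leaf's set belongs to the sets of all its ancestors. The subtracted minima therefore sum to at most $\mathbb E\max_KA(K)\le\Gamma$, which proves the claim.

Let $E_t$ consist of the members of $\mathcal N$ within $1/n$ of some set in $\mathcal K$ that is invariant for $S_1,\dots,S_t$. These families are non-empty and decreasing. Starting from $a_0=0$, we maintain a virtual error with
$$\langle a_{t-1},u\rangle\le\psi_t(E_t,u)\quad\text{for all }u.\tag{4}$$

Consider the compact convex set of pairs $(\lambda,p)$, where $\lambda$ is a probability vector on $E_t$ and $p\in\bar K:=\sum_K\lambda_KK$. Some pair satisfies all the affine constraints
$$\langle a_{t-1}-p,u\rangle+h_{\bar K}(u)\le\psi_{t+1}(E',u),\qquad u\in\mathbb R^d,\quad\emptyset\ne E'\subseteq E_t.\tag{5}$$
Otherwise, compactness and separation give a finite non-negative combination of these constraints that every pair violates. Absorb its coefficients into the vectors $u^i$, and put $u=\sum_iu^i$. Concentrate $\lambda$ on a set $K$ attaining the minimum in (3), and let $p$ maximize $\langle\cdot,u\rangle$ on $K$. This yields $\psi_t(E_t,u)<\langle a_{t-1},u\rangle$, contrary to (4).

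Take a pair satisfying (5). Replace each $K\in E_t$ by a nearby invariant set, to obtain an average $\bar K'$ within $1/n$ of $\bar K$. Choose $p'\in\bar K'$ within $1/n$ of $p$. By Lemma 2, we can implement $y_t\in S_t$ with
$$q':=p'+(x_t-y_t)/\kappa_d\in\bar K'.$$
Choose $q\in\bar K$ within $1/n$ of $q'$, and put $a_t=a_{t-1}+q-p$. By (5), condition (4) holds at the next step, and $\|a_t\|\le\Gamma$. Finally, $\|e_t/\kappa_d-a_t\|\le2t/n$. ∎

*Proof of Theorem 3.* Let $r_t$ be the infimum of the radii of convex sets invariant for $S_1,\dots,S_t$. It is non-decreasing, finite by (2), and at most $(d+1)V_t$ by Lemma 1.

If $r_t=0$, then $S_t$ is convex, and we implement $y_t=x_t$. Otherwise we run Lemma 4 at scale $2^j$, where $2^{j-1}\le r_t<2^j$.

Divide time into epochs ending at $n_i=2^{2^i}$ if $d=3$, and at $n_i=2^i$ if $d\ge4$. Use horizon $n_i$ in epoch $i$. Start a fresh copy of the controller whenever $i$ or $j$ changes. The errors of the copies add. Up to time $n$, the scales used in one epoch sum to at most $4r_n$, so
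$$\|e_n\|\le4\kappa_d(d+1)V_n\sum_i\big(\Gamma_d(n_i)+2\big),$$
where the sum is over the epochs begun so far. Proposition 1 completes the proof. ∎

#### 4) The martingale inequality for $d=3$

Let $K,K'\in\mathcal K$ be within distance $\varepsilon$. For $0<\lambda\le1/2$, put
$$\theta=\frac{\lambda}{2\varepsilon},\qquad\phi_t=1-\theta(h_K-h_{K'})(U_t),\qquad\bar\phi_t=\mathbb E[\phi_t\mid\mathcal F_{t-1}].$$
Both $\phi_t$ and $\bar\phi_t$ lie in $[1-\lambda/2,1+\lambda/2]$. Since $\prod_t\phi_t/\bar\phi_t$ has mean 1, the product $\prod_t\phi_{t-1}/\bar\phi_t$ has mean at most 2.

Let $a_t,a_t'\ge0$ be the terms of $A(K)$ and $A(K')$. Then $\phi_{t-1}-\bar\phi_t=\theta(a_t-a_t')$. By the mean value theorem,
$$\log(\phi_{t-1}/\bar\phi_t)\ge\theta[(1-\lambda)a_t-(1+\lambda)a_t'].$$
Therefore
$$\mathbb E\exp\big(\theta[(1-\lambda)A(K)-(1+\lambda)A(K')]\big)\le2.\tag{6}$$

By [15], there are $2^{-j}$-nets $\mathcal N_j$ with $\log|\mathcal N_j|\lesssim2^j$. Take $\mathcal N_0=\{\{0\}\}$, and put $m_j=\mathbb E\max_{K\in\mathcal N_j}A(K)$. Pair each member of $\mathcal N_j$ with a nearest member of $\mathcal N_{j-1}$. Summing (6) over these pairs and applying Jensen's inequality gives
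$$(1-\lambda)m_j\le(1+\lambda)m_{j-1}+O(1/\lambda).$$
With $J=\lceil\log_2n\rceil$ and $\lambda=1/(J+1)$, we obtain $m_J\lesssim J^2$. Replacing $K$ by a nearest member of $\mathcal N_J$ changes $A(K)$ by at most 2. This proves Proposition 1 for $d=3$. ∎

#### 5) Probabilistic estimates for $d\ge4$

Fix the martingale, and assume that $n$ is large. Take independent Brownian motions $\omega,\omega'$, with joint filtration $\mathcal F_s$. At step $t$, select the next node of the tree according to the quantile of $\omega_t-\omega_{t-1}$. Then $U_s=\mathbb E[U_n\mid\mathcal F_s]$ extends the martingale continuously to $s\in[0,n]$.

Let $U_t'$ be the value at the child of the same parent that $\omega'_t-\omega'_{t-1}$ would select. Given $\mathcal F_{t-1}$, the variables $U_t$ and $U_t'$ are independent and identically distributed.

An *interval* is a set of consecutive integers in $\{1,\dots,n\}$. For an interval $I$, put
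$$X_I=\bigcup_{t\in I}\big(\{U_s:t-1\le s\le t\}\cup\{U_t'\}\big).$$
The *oscillation* of a function on a set is its maximum minus its minimum.

**Lemma 5.** *Let $f$ be a smooth convex function and $\varrho$ a continuous pseudometric with*
$$f(v)-f(u)-\langle\nabla f(u),v-u\rangle\ge\varrho(u,v)^2.$$
*Fix disjoint intervals $J_1,\dots,J_b$, vectors $y_1,\dots,y_b$, an integer $H\ge1$, and $x>0$. The following holds with probability at least $1-2e^{-x}$.*

*If each $f_j=f-\langle y_j,\cdot\rangle$ has oscillation at most $H$ on $X_{J_j}$, then there are at most $150H(b+x)$ disjoint intervals $I$, each inside some $J_j$, for which $X_I$ has $\varrho$-diameter at least 6.*

*Proof.* Follow the continuous path during $J_j$, stopping early if $f_j$ changes by $2H$ from its initial value. Record a *move* whenever the path reaches $\varrho$-distance 1 from its position at the previous move, or initially from its starting position. Let $T_j$ count the moves.

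Apply the hypothesis on $f$ between successive moves, and use optional stopping. At the start and at every move, the conditional expected number of remaining moves is at most $4H$. By Markov's inequality and iteration, $T_j\ge8Hq$ has conditional probability at most $2^{-q}$ for each integer $q\ge0$, given the past before $J_j$. The conditional mean of $\exp(T_j/(16H))$ is thus at most
$$\sum_{q\ge0}2^{-q}e^{(q+1)/2}<e^3.$$
Hence $T:=\sum_jT_j\le16H(3b+x)$, except with probability $e^{-x}$.

Let $G$ count the steps $t\in\bigcup_jJ_j$ with $\varrho(U_{t-1},U_t)\ge2$. Define $G'$ in the same way using $U_t'$. At each step, the two indicators are conditionally independent with a common mean $p$. Since $(1+p/2)(1-p/2)\le1$, we have $\mathbb E[(3/2)^{G'}2^{-G}]\le1$. Thus $G'\le2G+3x$, except with probability $e^{-x}$.

Under the oscillation assumption, no early stopping occurs. Every time span on which the continuous path has $\varrho$-diameter at least 2 then contains a move after its starting time. In particular, $G\le T$. Each interval counted in the lemma contains either a move or a step counted by $G'$. Their number is at most $T+G'\le3T+3x$. ∎

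**Lemma 6.** *There is a constant $L_0=L_0(d)\ge1$ such that, with probability at least $1-1/n$, both statements below hold for all choices of their data.*

*(a) Let $\|y\|\le n$, and suppose that $|\langle y,\cdot\rangle|\le R$ on $X_J$, where $R\ge1$. Then there are $O(R^2\log n)$ disjoint intervals $I\subseteq J$ such that $\langle y,\cdot\rangle$ has oscillation at least 1 on $X_I$.*

*(b) Let $Y\subseteq\mathbb Z^d\cap2nB$, let $J_1,\dots,J_b$ be disjoint intervals, and let $H\ge1$. Suppose that for each $j$ some $y_j\in Y$ satisfies $\Delta_Y(\cdot,y_j)\le H$ on $X_{J_j}$. Call $I$ active if some $u,v\in X_I$ and $z\in Y$ satisfy*
$$\Delta_Y(v,z)\le2d+2,\qquad\Delta_Y(u,z)\ge L_0.$$
*Then there are $O(H(b+|Y|)\log^2n)$ disjoint active intervals, each inside some $J_j$.*

*Proof.* (a) We may assume that $R\le n$. Round $(d+6)y$ to a nearest integer vector $y^\circ$. Oscillation at least 1 for $y$ gives oscillation at least 6 for $y^\circ$. Apply Lemma 5 with
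$$f=\langle y^\circ,\cdot\rangle^2,\qquad\varrho(u,v)=|\langle y^\circ,u-v\rangle|,\qquad H=O(R^2).$$
There are $n^{O(1)}$ choices of $(y^\circ,J,H)$. Take $x$ to be a large multiple of $\log n$, and use a union bound.

(b) We may assume that $H$ is an integer at most $4n$. Let $\mu$ be the uniform measure on $P=\operatorname{ch}Y$, within its affine hull, and write $\Delta=\Delta_Y$. Define
$$\Lambda(u)=\log\int e^{\langle y,u\rangle}d\mu(y),\qquad d\mu_u=e^{\langle y,u\rangle-\Lambda(u)}d\mu.$$
For $z\in P$ and $0<\lambda\le1$, a change of variables gives
$$\int_{z+\lambda(P-z)}e^{-\Delta(u,y)}d\mu(y)\ge\lambda^de^{-\Delta(u,z)}\int e^{-\lambda\Delta(u,y)}d\mu(y).\tag{7}$$
Take $z$ to be a maximizer of $\langle\cdot,u\rangle$. For $u\in B$, the choices $\lambda=1/n$ and $\lambda=1/2$ give, respectively,
$$0\le h_Y(u)-\Lambda(u)\le d\log n+4,\qquad\int e^{\Delta(u,y)/2}d\mu_u(y)\le2^d.\tag{8}$$

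Now let $u,v,z$ witness an active interval, and put $\eta=2^{-d-1}e^{-2d-2}$. By (7), the set $(z+P)/2$ has $\mu_v$-measure at least $2\eta$. On this set, $\Delta(u,\cdot)\ge L_0/2$. By (8), its $\mu_u$-measure is at most $2^de^{-L_0/4}$, which is at most $\eta$ for a suitable $L_0$. Thus the total variation distance $\mathrm{TV}(\mu_u,\mu_v)$ is at least $\eta$.

The relative entropy of $\mu_u$ with respect to $\mu_v$ is $\Lambda(v)-\Lambda(u)-\langle\nabla\Lambda(u),v-u\rangle$. By Pinsker's inequality, Lemma 5 applies to
$$f=(6/\eta)^2\Lambda,\qquad\varrho(u,v)=(6/\eta)\,\mathrm{TV}(\mu_u,\mu_v),$$
with the vectors $(6/\eta)^2y_j$. By (8), the oscillations are $O(H\log n)$.

For given $b$ and $|Y|$, there are $n^{O(b+|Y|)}$ choices of the data. Take $x$ to be a large multiple of $(b+|Y|)\log n$, and sum the failure probabilities. ∎

#### 6) Induction on scale and dimension

Fix an outcome on which Lemma 6 holds. Put $L_k=(2d+1)L_{k-1}+2$ for $1\le k\le d$.

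**Definition 2.** A *$k$-chain* is a list of *links* $(I_i,u_i,v_i,y_i,z_i)$ with the following properties.

- The $I_i$ are disjoint intervals in increasing order, and $u_i,v_i\in X_{I_i}$.
- The set $Y$ of all the vectors $y_i,z_i$ has affine dimension at most $k$ and diameter at most $n$.
- For every $i$,
$$\Delta_Y(u_i,y_i)\le1,\qquad\Delta_Y(v_i,z_i)\le1,\qquad\langle y_i-z_i,u_i\rangle\ge L_k.$$

The *span* of a list of links is the smallest interval containing their intervals. The *range* of a chain with span $J$ is the maximum of $\Delta_Y$ on $X_J\times Y$. Let $N_k(M)$ be one plus the largest number of links in a $k$-chain of range at most $M$.

Translating $Y$ or deleting links preserves these properties and does not increase the range. Also, $N_0\equiv1$, and $N_k(M)=1$ for $M<L_k$.

**Lemma 7.** *For $1\le k\le d$, $L_k\le M\le n$ and $L_d\le H\le n$,*
$$N_k(M)\lesssim\log^4n\,\Big[\big(H+N_{k-1}(H)\big)N_k(L_kM/H)+H^{k+2}M^{\frac{2(k-1)}{k+1}}\Big].$$

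*Proof.* Take a $k$-chain of range at most $M$, with vector set $Y$ and span $J$. Put $b=N_k(L_kM/H)$.

*Step 1: Blocks.* Call a run of consecutive links *calm* if $\Delta_Y(u,y)\le H$ for all its vectors $y$ and all $u\in X_I$, where $I$ is its span. From the left, repeatedly cut off the shortest initial run that is not calm. The remainder is calm or empty.

Each run that was cut off has a vector $z$ and points $u,v\in X_I$ with $\Delta_Y(u,z)>H$ and $\Delta_Y(v,z)\le1$. Let $y\in Y$ maximize $\langle\cdot,u\rangle$. After multiplying the vectors by $L_k/H$, the tuples $(I,u,v,y,z)$ form a $k$-chain of range at most $L_kM/H$. Hence fewer than $b$ runs were cut off.

Discard the last link of each such run. What remains consists of at most $b$ calm runs, called *blocks*. For a block $\beta$, let $Y_\beta$ be its vector set and $J_\beta$ its span, and define the seminorm
$$\|y\|_\beta=\max_{u\in X_{J_\beta}}|\langle y,u\rangle|.$$
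The diameter of $Y_\beta$ in this seminorm is at most $H$.

*Step 2: Narrow blocks.* If $Y_\beta$ has dimension less than $k$, the block is a $(k-1)$-chain of range at most $H$.

Otherwise, choose $p_0,\dots,p_k\in Y_\beta$ spanning a simplex of maximal volume, and put $a_j=p_j-p_0$. Every $y\in Y_\beta$ has the form $p_0+\sum_j\theta_ja_j$ with $|\theta_j|\le1$.

Suppose that $\|\sum_j\xi_ja_j\|_\beta\le1$ for some $\xi$ with $\|\xi\|_\infty=1$, say with $\xi_k=1$. Replace each $y$ by $y-\theta_k\sum_j\xi_ja_j$. This lowers the dimension. It moves each vector by at most 1 in $\|\cdot\|_\beta$, and by at most $dn$ in $\|\cdot\|$. Deficits increase by at most 2, and the quantities $\langle y_i-z_i,u_i\rangle$ decrease by at most 2. Dividing the vectors by $2d+1$ therefore gives a $(k-1)$-chain of range at most $H$.

Call the blocks of these two kinds *narrow*. They contain at most $bN_{k-1}(H)$ links in total.

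Call the other blocks *broad*. For a broad block, $\|\cdot\|_\beta$ is a norm on the direction space of $Y$. Its unit ball $B_\beta$ lies in $\sum_j[-a_j,a_j]$. Consequently,
$$\operatorname{vol}_k(\operatorname{ch}Y_\beta)\gtrsim\operatorname{vol}_k(B_\beta).\tag{9}$$

*Step 3: Few vectors approximate all broad blocks.* Suppose that a broad block exists, and put $s=M^{2/(k+1)}$. We construct $Y'\subseteq\operatorname{ch}Y$ with
$$|Y'|\lesssim H^{k+1}s^{k-1}\log^2n,\tag{10}$$
such that each vector of each broad block $\beta$ is within $\|\cdot\|_\beta$-distance 1 of $Y'$.

Choose a simplex $q_0,\dots,q_k$ of maximal volume in $Y$, and translate so that $q_0=0$. In this step, use coordinates in the basis $q_1,\dots,q_k$, with their Euclidean length $|\cdot|$ and volume. Then $P=\operatorname{ch}Y$ lies in $[-1,1]^k$. A point $u\in X_J$ acts on these coordinates through
$$\hat u=(\langle q_j,u\rangle)_{j=1}^k\in[-M,M]^k.$$

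Call a broad block *long* if some coordinate of $\hat u$ has oscillation at least $s$ on $X_{J_\beta}$. Apply Lemma 6(a) to each $q_j/s$. The number of long blocks is
$$O\big((M/s)^2\log n\big)=O(s^{k-1}\log n).$$
For each of them, put into $Y'$ a maximal subset of $Y_\beta$ that is 1-separated in $\|\cdot\|_\beta$. By volume comparison, it has at most $(2H+1)^k$ points.

For a broad block that is not long, let $w$ be the longest of the vectors $\hat u$ with $u\in X_{J_\beta}$. It is non-zero because the block contains a link. Every such $\hat u$ equals $\lambda w+w'$, where $|\lambda|\le1$, $w'\perp w$ and $|w'|\le s\sqrt k$. Thus $B_\beta$ contains a cylinder with axis $w$, height $1/|w|$ and radius $1/(2s\sqrt k)$.

For $y\in Y_\beta$, consider the set
$$G_{\beta,y}=y+(\operatorname{ch}Y_\beta-y)/H.$$
Its points are within $\|\cdot\|_\beta$-distance 1 of $y$. By (9), its volume is $\gtrsim H^{-k}s^{1-k}/|w|$. Since the block is calm, it lies within distance $H/|w|$ of $\partial P$.

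Give $P$ the measure with density $(\operatorname{dist}(\cdot,\partial P)+1/M)^{-1}$. The points of $P$ within distance $t$ of $\partial P$ have volume $O(t)$, so the total mass is $O(\log n)$. Since $|w|\le M\sqrt k$, the density on $G_{\beta,y}$ is $\gtrsim|w|/H$. Each $G_{\beta,y}$ therefore has mass $\gtrsim H^{-k-1}s^{1-k}$.

There are at most $2n$ of these sets. With positive probability, a sample of $O(H^{k+1}s^{k-1}\log^2n)$ independent points from the normalized measure meets them all. Adding such a sample to $Y'$ completes the construction.

*Step 4: Links in broad blocks.* Return to the original coordinates, in which $Y'\subseteq nB$. Round its points to obtain $Y''\subseteq\mathbb Z^d\cap2nB$. Each vector $y$ of a broad block $\beta$ has a replacement $y''\in Y''$ with $\|y-y''\|_\beta\le d+1$. Also, $h_{Y''}\le h_Y+d$ on $B$. Hence
$$\Delta_{Y''}(u,y'')\le\Delta_Y(u,y)+2d+1\qquad(u\in X_{J_\beta}).$$
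For each link of the block, it follows that
$$\Delta_{Y''}(v_i,z_i'')\le2d+2,\qquad\Delta_{Y''}(u_i,z_i'')\ge\langle y_i''-z_i'',u_i\rangle\ge L_k-2d-2\ge L_0.$$
Its interval is therefore active for $Y''$.

Apply Lemma 6(b) to the spans of the broad blocks, with $H+2d+1$ in place of $H$. These blocks contain $O(H(b+|Y'|)\log^2n)$ links. Using (10), and adding the narrow and discarded links, proves the lemma. ∎

*Proof of Proposition 1 for $d\ge4$.* Put $\alpha=2(d-1)/(d+1)$, which lies in $(1,2)$. We claim that, for each $k\le d$ and $\delta>0$,
$$N_k(M)\le n^\delta M^\alpha\qquad(1\le M\le n)\tag{11}$$
once $n$ exceeds a threshold depending only on $d$ and $\delta$.

This is clear for $k=0$. For the induction step, fix a small $\varepsilon>0$ and take $H=n^\varepsilon$. For large $n$, we have $N_{k-1}(H)\le n^{\varepsilon^2}H^\alpha$. By Lemma 7, the function $\Phi(M)=N_k(M)/M^\alpha$ then satisfies
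$$\Phi(M)\le n^{2\varepsilon^2}\Phi(L_kM/H)+H^{d+3}\qquad(L_k\le M\le n).$$
After at most $2/\varepsilon$ iterations, the argument lies in $[1/H,L_k)$, where $\Phi\le H^2$. Thus $\Phi(M)\le(1+2/\varepsilon)n^{(d+7)\varepsilon}$, which proves (11).

Now choose $K\in\mathcal K$ maximizing $A(K)$. Let $z_t\in K$ maximize $\langle\cdot,U_{t-1}\rangle$, and put $\gamma_t=\Delta_K(U_t',z_t)\in[0,2]$. Both $K$ and $z_t$ can be chosen as functions of the leaf selected by $\omega$. Averaging over $\omega'$ gives
$$A(K)=\mathbb E\Big[\sum_t\gamma_t\ \Big|\ \omega\Big].$$

Let $y_t\in K$ maximize $\langle\cdot,U_t'\rangle$, and let $n^{-1/\alpha}\le r\le2$. For the steps with $\gamma_t\ge r$, the tuples
$$\big(\{t\},\ U_t',\ U_{t-1},\ L_dy_t/r,\ L_dz_t/r\big)$$
form a $d$-chain. Its diameter and range are at most $2L_d/r$, which is at most $n$ for large $n$. On the event of Lemma 6, (11) bounds the number of these steps by $O(n^\delta r^{-\alpha})$. Therefore
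$$\sum_t\gamma_t\lesssim n^{1-1/\alpha}+n^\delta\int_{n^{-1/\alpha}}^2r^{-\alpha}\,dr\lesssim n^{1-1/\alpha+\delta}.$$
The complementary event contributes at most 2 to the expectation. Since $1-1/\alpha=1/2-1/(d-1)$ and $\delta$ is arbitrary, the proposition follows. ∎

### C. Proofs for the Case of Persistent Prediction

*Proof of Theorem 4.* As in [1], we shift the requests by one step. Put
$$\tilde e_n=\sum_{t\le n}(x_{t+1}-y_t)=e_n+x_{n+1}-x_1,$$
so that $\|\tilde e_n-e_n\|\le D$. Call $Q$ *p-invariant* for $S$ if every $q\in Q$ admits $y\in S$ with $q-y+\operatorname{ch}S\subseteq Q$.

This property is also preserved by adding a compact set. Let $r>V^{\rm p}(\mathbb S)$, and take a controller with bound $r$. The closure of its reachable values of $\tilde e_n$ is p-invariant, because the feasible sets are compact. By (2), some convex set $K$ of radius at most $(d+1)(r+D)$ is p-invariant for all of $\mathbb S$.

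If a convex set $K$ is p-invariant for $S$, then $K=L+\operatorname{ch}S$, where $L=\{z:z+\operatorname{ch}S\subseteq K\}$. Thus $\operatorname{ch}S$ is a Minkowski summand of $K$. Conversely, suppose that $K=L+\operatorname{ch}S$. By (2),
$$(d+1)K=(d+1)L+d\operatorname{ch}S+S.$$
Choosing $y$ to be the last term in this decomposition of $q$ shows that $(d+1)K$ is p-invariant.

Having a given convex summand is preserved under convex combinations. Hence Lemma 2 holds for p-invariance, with $d+1$ in place of $\kappa_d$.

The proofs of Lemma 4 and Theorem 3 now apply to $\tilde e_n$. The point $y_t$ is chosen using $p'$ and $S_t$. The point $q'$ becomes known when $x_{t+1}$ arrives, which is before the next decision. If $r_t=0$, then $S_t$ is a singleton and $\tilde e_t$ does not change. This proves the theorem for $d\ge3$.

For $d\le2$, we use the surface area measure of a planar convex set [16]. It is additive under sums. Moreover, every finite even measure on the circle belongs to a unique compact convex set that is symmetric about $0$.

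Let $K_n$ be the symmetric set whose measure is the least upper bound of the measures of $\operatorname{ch}S_t-\operatorname{ch}S_t$ for $1\le t\le n$. These sets increase with $n$, and $\operatorname{ch}S_n$ is a summand of $K_n$. The controller can therefore keep $\tilde e_n\in3K_n$.

For the p-invariant set $K$ found above, each $\operatorname{ch}S_t-\operatorname{ch}S_t$ is a summand of $K-K$. Hence so is $K_n$, and $K_n\subseteq K-K$. This gives $\|\tilde e_n\|\le18(r+D)$. Letting $r$ decrease to $V^{\rm p}(\mathbb S)$ and adding $D$ completes the proof. ∎
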